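# Error Bounds without Condition Numbers for Augmented Krylov Bases in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Petrik proposed to approximate the value function of an MDP by Krylov vectors combined with top eigenvectors of the transition matrix. His error bound requires a diagonalizable matrix and grows with the condition number of the eigenvectors. We show that a different choice of the added vectors removes both restrictions. For every transition matrix, we construct a subspace that makes the error decay exponentially in the number of Krylov vectors, with a trade-off between dimension and rate that depends only on the eigenvalues. The bound holds in the max norm with an absolute constant, and one subspace serves all rewards, discount factors, and accuracies. We also show that the trade-off is optimal up to a constant in the exponent, and that eigenvectors cannot attain it. On a chain with $n$ states they need $n-1$ basis vectors where ours need $O(\sqrt n)$.

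## 1 Introduction

Evaluating a fixed policy is a basic step in solving a Markov Decision Process (MDP). With $n$ states, transition matrix $P$, reward vector $r$, and discount $0<\gamma<1$, the value function is $v=(I-\gamma P)^{-1}r$. When $n$ is large, $v$ is replaced by a combination $\tilde v$ of a small number of basis vectors.

Such a basis can be built from the dynamics. Laplacian eigenvectors were used for this purpose in [Mahadevan, 2005]. The *augmented Krylov basis* of [Petrik, 2007] instead spans $K_m+U$, where
$$K_m=\operatorname{span}\{r,Pr,\dots,P^{m-1}r\}$$
and $U$ is a subspace that does not depend on the reward. We ask how accurate a basis of this form can be for an arbitrary $P$.

We write $A=I-\gamma P$ and $L=I-P$. The eigenvalues of $P$, with algebraic multiplicity, are $\lambda_1,\dots,\lambda_n$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$ and padded with zeros. Matrix norms are induced norms, except for the Frobenius norm $\|\cdot\|_F$. Subspaces are real, and $K_0=\{0\}$.

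Guarantees for approximate policy iteration depend on the error $v-\tilde v$ or on the Bellman residual $r-A\tilde v$, measured in the max norm [Bertsekas and Tsitsiklis, 1996] or in a quadratic norm weighted by a distribution [Munos, 2003]. We concentrate on the max norm, which dominates all of these.

Our bound is stated in terms of the *effective dimension* at time scale $t>0$,
$$N(t)=\operatorname{tr}(I+tL)^{-1}=\sum_{j=1}^n\frac1{1+t(1-\lambda_j)}.$$
The main result is that for every $P$ and every integer $t\ge1$, there is a subspace $U$ of dimension $O(N(t))$ such that
$$\min_{\tilde v\in K_m+U}\|r-A\tilde v\|_\infty\le C\,2^{-m/t}\|r\|_\infty\qquad\text{for all }r,\ \gamma,\ m,$$
where $C$ is an absolute constant.

Section 2 reviews the known bounds. Section 3 develops the construction of $U$. Section 4 proves the main bound, along with a faster one for quadratic norms. Section 5 gives two examples, showing that eigenvectors fail and that our exponent is optimal.

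## 2 Augmented Krylov Bases

In [Petrik, 2007], $U$ is spanned by top eigenvectors of $P$. Theorem 4.1 of that paper assumes that $A$ is diagonalizable, with eigenvector matrix $X$. It bounds the Euclidean residual by the larger of two ratios of Chebyshev polynomials, defined by ellipses that enclose eigenvalues of $A$. One ratio is multiplied by $\kappa(X)=\|X\|_2\|X^{-1}\|_2$. The other is multiplied by a factor $\phi$ that measures how far $U$ is from being orthogonal to the remaining eigenvectors. The general theory of augmentation is developed in [Saad, 1997; Gaul *et al.*, 2013].

The factor $\kappa(X)$ can be arbitrarily large in simple problems, such as a drift along a corridor. Without augmentation, some such factor is unavoidable for general matrices, since any nonzero eigenvalues are compatible with any nonincreasing sequence of Krylov residuals [Greenbaum *et al.*, 1996].

The usual remedy is to enclose the numerical range in place of the spectrum [Beckermann, 2005; Crouzeix and Palencia, 2017]. The optimal constant in that approach is now known to be 2, by work of Jin and, independently, [Lorist and Schwenninger, 2026]. However, the numerical range can nearly fill the unit disc even when the relevant eigenvalues are all zero. Non-invariant deflation spaces are analyzed in [Spillane and Szyld, 2023], through the Hermitian and skew-Hermitian parts of the matrix. The effective dimension is known to give a sufficient rank for preconditioning symmetric positive definite systems [Frangella *et al.*, 2023].

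For MDPs, deflated dynamics value iteration [Lee *et al.*, 2025] removes the top $k$ eigenvalues and converges at the rate $|\gamma\lambda_{k+1}|$. It does not need diagonalizability, but the rate is asymptotic and its constant depends on the matrix. Closest to our aim is [Dubail *et al.*, 2025], which approximates $P^mA^{-1}$ by a low-rank matrix, with max norm guarantees. Those guarantees rely on local mixing, and they involve the coherence of singular vectors or the smallest stationary probability. We replace the power $P^m$ by a power of a time average, and then no mixing is needed.

We know of no earlier bound for augmented Krylov bases that holds for every transition matrix, decays uniformly in $\gamma$, and depends on the eigenvalues alone.

## 3 Analysis

The construction has three steps. We first find about $N(t)$ states that are reached quickly from everywhere. These split a time average $Q$ of the chain into a small part and a low-rank part. We then show that such a splitting gives one subspace close to the images of all powers of $Q$. Finally, we expand $v$ in these powers.

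### 3.1 Landmark States

For a set $S$ of states, let $P_S$ and $L_S$ be the principal submatrices, with $\det L_\emptyset=1$. Let $\tau_S(x)$ be the expected time to leave $S$ from $x$, which is zero for $x\notin S$. For $0<u\le t$ and $x\in S$, the Neumann series gives
$$[(I+uL_S)^{-1}]_{xx}=\frac1u\sum_{a\ge0}\Big(\frac u{1+u}\Big)^{a+1}[P_S^a]_{xx}\le\frac tu\,[(I+tL)^{-1}]_{xx}.\tag{3.1}$$
In particular, $N(u)\le(t/u)N(t)$.

**Lemma 3.1.** *For every $t>0$ there is a set $R$ of at most $2N(t)$ states whose expected hitting time from every state is at most $8t$.*

We use the random root set of [Avena and Gaudillière, 2013], which is hit quickly on average over the choice of the set. The two facts in (3.2) are theirs, and we derive them in the form we need. Repeated sampling then gives one set that works for all starting states.

*Proof.* Fix a set $B$ and $u>0$. Since $P_S$ is substochastic, $\det L_S\ge0$. Expanding $\det(I+uL_B)$ in principal minors shows that
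$$\Pr(S)=\frac{u^{|S|}\det L_S}{\det(I+uL_B)},\qquad S\subseteq B,$$
is a probability distribution. We claim that for $x\in B$,
$$\Pr(x\notin S)=[(I+uL_B)^{-1}]_{xx},\qquad \mathbb E\,\tau_S(x)\le u.\tag{3.2}$$
The first identity follows from the same expansion on $B\setminus x$ and Cramer's rule.

For the second, let $\eta_S(x,y)$ be the probability that $y$ is the first state outside $S$ on a trajectory from $x$, including time zero. If $\det L_S>0$, then $P_S$ has spectral radius below one. The expected number of visits to $y\in S$ before leaving $S$ is then $\eta_{S\setminus y}(x,y)[L_S^{-1}]_{yy}$. By Cramer's rule,
$$\tau_S(x)\det L_S=\sum_{y\in S}\eta_{S\setminus y}(x,y)\det L_{S\setminus y}.$$
Multiply by $u^{|S|}$, sum over these $S$, and group the terms by $S'=S\setminus y$. Since $\sum_y\eta_{S'}(x,y)\le1$, the result is at most $u\det(I+uL_B)$. This proves (3.2).

Now let $B_0$ contain all states and let $u_i=2^{-i}t$. Given $B_i$, draw $S_i\subseteq B_i$ as above with parameter $u_i$, and set
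$$R_i=B_i\setminus S_i,\qquad B_{i+1}=\{x\in B_i:\tau_{S_i}(x)>4u_i\},\qquad R=\bigcup_iR_i.$$
Markov's inequality gives $\Pr(x\in B_i)\le4^{-i}$, so almost surely $B_i$ is eventually empty. By (3.1) and (3.2),
$$\mathbb E|R|\le\sum_x\sum_{i\ge0}4^{-i}2^i[(I+tL)^{-1}]_{xx}=2N(t).$$
Fix a terminating outcome with $|R|\le2N(t)$.

From $x\in B_i\setminus B_{i+1}$, the chain leaves $S_i$ in expected time at most $4u_i$. It is then in $R_i$ or outside $B_i$. By induction on $i$ and the strong Markov property, it hits $R$ in expected time at most $4(u_0+\dots+u_i)\le8t$. □

### 3.2 One Subspace for All Powers

Approximating each power of a matrix separately would give a subspace that changes with the accuracy. The next lemma avoids this. It applies Horn's inequality [Horn and Johnson, 1991],
$$\prod_{i\le l}\sigma_i(YZ)\le\prod_{i\le l}\sigma_i(Y)\sigma_i(Z),$$
to a Gramian of the kind used in control theory.

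**Lemma 3.2.** *Let $T$ act on a finite-dimensional Euclidean space, and suppose that $\sigma_1(T)\cdots\sigma_{k+1}(T)\le(2/5)^{k+1}$. Then there is a subspace $V$ with $\dim V\le k$ such that*
$$\operatorname{dist}(T^sx,V)\le2\cdot2^{-s}\|x\|\qquad\text{for all }x\text{ and all }s\ge0.$$

*Proof.* We may assume that the space has dimension greater than $k$. Fix a horizon $\bar s$ and let
$$W=\sum_{s=0}^{\bar s}4^sT^s(T^*)^s,$$
with eigenvalues $w_1\ge w_2\ge\dots\ge1$. Since $W-I\preceq4TWT^*$, we have $w_i-1\le4\sigma_i(TW^{1/2})^2$. Horn's inequality gives
$$\prod_{i\le k+1}(w_i-1)\le\Big(\frac{16}{25}\Big)^{k+1}\prod_{i\le k+1}w_i.$$
The smallest of the ratios $(w_i-1)/w_i$ in this range is the last one. Hence $w_{k+1}\le25/9<4$.

Let $V$ be spanned by the top $k$ eigenvectors of $W$, and let $\Pi$ project orthogonally onto $V^\perp$. For $s\le\bar s$,
$$4^s\|\Pi T^s\|^2\le\|\Pi W\Pi\|<4.$$
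This proves the claim up to the horizon. As $\bar s\to\infty$, the projections have a convergent subsequence, and the limiting subspace works for all $s$. □

For the max norm we use the theorem of [Kashin, 1977; Garnaev and Gluskin, 1984]. It states that for $1\le k\le j$ there is a subspace $E\subseteq\mathbb R^j$ of dimension at most $k$ with
$$\operatorname{dist}_\infty(z,E)\le C'\sqrt{\frac{1+\ln(j/k)}k}\,\|z\|_2\qquad\text{for all }z,$$
where $C'$ is absolute. Put $C_0=\max\{1,2C'\}$. It follows that for every $u\ge1$ there is a subspace $E$ with
$$\dim E\le j/u,\qquad\operatorname{dist}_\infty(z,E)\le C_0\,u\,\|z\|_2/\sqrt j.\tag{3.3}$$
Indeed, for $u\le j$ take $k=\lfloor j/u\rfloor\ge j/(2u)$ and use $1+\ln(j/k)\le j/k$. For $u>j$ take $E=\{0\}$.

**Lemma 3.3.** *Let $Q=Q_0+HM$, where $H$ is $n\times j$, $M$ is $j\times n$, $\|H\|_\infty\le1$, $\|M\|_\infty\le1$, and $\|Q_0\|_\infty\le1/16$. Then there is a subspace $V$ with $\dim V\le50j$ such that*
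$$\operatorname{dist}_\infty(Q^sx,V)\le11C_0\,2^{-s}\|x\|_\infty\qquad\text{for all }x\text{ and all }s\ge0.$$

*Proof.* As before, it suffices to treat $s\le\bar s$ and pass to a limit. We lift $Q$ to the Euclidean space of tuples $y=(y_0,\dots,y_{\bar s})$ with $y_a\in\mathbb R^j$. Define
$$Jy=\sum_{a=0}^{\bar s}(4Q_0)^aHy_a,\qquad Ty=\big(MJy,\ \tfrac14y_0,\ \dots,\ \tfrac14y_{\bar s-1}\big).$$
Then $QJy=JTy$ whenever $y_{\bar s}=0$. Therefore
$$Q^sHz=JT^s(z,0,\dots,0)\qquad(s\le\bar s).\tag{3.4}$$

Every row of $M(4Q_0)^aH$ has absolute sum at most $4^{-a}$, so $\|MJ\|_F^2\le16j/15$. Also, $\sigma_i(T)\le\frac14+\sigma_i(MJ)$. By the Cauchy–Schwarz inequality, the arithmetic mean of the first $48j+1$ singular values of $T$ is at most
$$\frac14+\frac1{\sqrt{45}}<\frac25.$$
Their geometric mean is no larger. Lemma 3.2 thus gives a subspace $V'$ for $T$ with $\dim V'\le48j$.

Next, let $E_a$ be the subspace in (3.3) for $u=2^a$, and let $V''=\sum_aQ_0^aHE_a$. Then $\dim V''\le2j$, and for every $y$,
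$$\operatorname{dist}_\infty(Jy,V'')\le\sum_a4^{-a}C_02^a\frac{\|y_a\|_2}{\sqrt j}\le\frac{2C_0}{\sqrt j}\|y\|_2.$$
Set $V=JV'+V''$. Apply the last inequality to the component of $T^s(z,0,\dots,0)$ orthogonal to $V'$. That component has length at most $2\cdot2^{-s}\sqrt j\,\|z\|_\infty$. The factors $\sqrt j$ cancel, and (3.4) gives
$$\operatorname{dist}_\infty(Q^sHz,V)\le4C_02^{-s}\|z\|_\infty.$$

Finally, $Q^s=Q_0^s+\sum_{a<s}Q^{s-1-a}HMQ_0^a$. For $\|x\|_\infty\le1$ we obtain
$$\operatorname{dist}_\infty(Q^sx,V)\le16^{-s}+8C_02^{-s}\sum_{a\ge0}8^{-a}\le11C_02^{-s}.\qquad\square$$

### 3.3 Expansion of the Value Function

Let $q$ be a real polynomial of degree $d\ge1$ with $q(1/\gamma)>1$. Define
$$Q=q(P),\qquad\theta=\frac1{q(1/\gamma)},\qquad h(z)=\frac{1-\theta q(z)}{1-\gamma z}=\frac\theta\gamma\cdot\frac{q(z)-q(1/\gamma)}{z-1/\gamma}.\tag{3.5}$$
Then $h$ is a polynomial of degree $d-1$, and $Ah(P)=I-\theta Q$.

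**Lemma 3.4.** *Fix any norm on $\mathbb R^n$. Suppose that $Q$ has spectral radius at most one and that, for some $\Lambda>0$,*
$$\|Q\|\le2,\qquad\|LQ\|\le\frac4\Lambda,\qquad\|h(P)\|\le2\min\Big\{\Lambda,\frac1{1-\gamma}\Big\}.\tag{3.6}$$
*Suppose also that $\operatorname{dist}(Q^sx,V)\le D2^{-s}\|x\|$ for all $x$ and $s\ge0$, where $D\ge1$. Then for all $r$ and $m\ge0$ there is $\tilde v\in K_m+QV$ with*
$$\|r-A\tilde v\|\le96D\,2^{-m/d}\|r\|,\qquad\|v-\tilde v\|\le32D\Lambda\,2^{-m/d}\|r\|.$$

*Proof.* Let $g=h(P)r$, so that $v=\sum_{i\ge0}\theta^iQ^ig$. For $s\ge1$, write
$$v=\sum_{i<s}\theta^iQ^ig+Q\sum_{i\ge s}\theta^iQ^{i-1}g.$$
The first sum lies in $K_{sd}$. The second sum is within $4D2^{-s}\|g\|$ of $V$. So there is $\tilde v\in K_{sd}+QV$ with $v-\tilde v=Qe$ and $\|e\|\le4D2^{-s}\|g\|$.

Since $A=(1-\gamma)I+\gamma L$, the bounds (3.6) give $\|AQ\|\|h(P)\|\le12$. Hence
$$\|r-A\tilde v\|\le48D2^{-s}\|r\|,\qquad\|v-\tilde v\|\le16D\Lambda2^{-s}\|r\|.$$
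If $m\ge d$, take $s=\lfloor m/d\rfloor$. If $m<d$, take $s=1$ and drop the term $g$ from $\tilde v$. This adds at most $\|Ag\|\le3\|r\|$ to the residual and $\|g\|\le2\Lambda\|r\|$ to the error. The claim still holds, because $2^{-m/d}>1/2$. □

## 4 Approximation Bounds

We now combine the three steps. The chain may be reducible or periodic, and $P$ need not be diagonalizable.

**Theorem 4.1.** *There is an absolute constant $C\ge1$ with the following property. For every transition matrix $P$ and every integer $t\ge1$, there is a subspace $U$, depending only on $P$ and $t$, with*
$$\dim U\le C\sum_{j=1}^n\frac1{1+t(1-\lambda_j)},$$
*such that for all $\gamma\in(0,1)$, $r\in\mathbb R^n$, and $m\ge0$, some $\tilde v\in K_m+U$ satisfies*
$$\|r-(I-\gamma P)\tilde v\|_\infty\le C\,2^{-m/t}\|r\|_\infty,\qquad\|v-\tilde v\|_\infty\le C\,t\,2^{-m/t}\|r\|_\infty.$$

Passing from the residual to the error normally costs a factor $1/(1-\gamma)$. Here it costs $t$, so both bounds are uniform as $\gamma\to1$. In the Euclidean norm, the residual is at most $C\sqrt n\,2^{-m/t}\|r\|_2$.

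*Proof.* Let $q(z)=(1+z+\dots+z^t)/(t+1)$. Then $Q$ is stochastic, and
$$\|LQ\|_\infty=\frac{\|I-P^{t+1}\|_\infty}{t+1}\le\frac2{t+1}.$$
By (3.5), $h$ has nonnegative coefficients. Since $\gamma^t\le\theta<1$,
$$\|h(P)\|_\infty\le h(1)=\frac{1-\theta}{1-\gamma}\le\min\Big\{t,\frac1{1-\gamma}\Big\}.$$
Thus (3.6) holds with $d=\Lambda=t$.

Apply Lemma 3.1 at time scale $t/256$. It gives a set $R$ of $j\le2N(t/256)\le512N(t)$ states, with expected hitting time at most $t/32$ from every state. Let $X_0,X_1,\dots$ be the chain and $T_R$ its hitting time of $R$. Define
$$(Hz)(x)=\mathbb E_x\,z(X_{T_R}),\qquad(\Gamma f)(x)=\mathbb E_x\sum_{i<T_R}f(X_i).$$
Then $\|H\|_\infty=1$ and $\|\Gamma\|_\infty\le t/32$. Telescoping $f(X_i)-f(X_{i+1})$ up to $T_R$ and taking expectations gives
$$f=H(f|_R)+\Gamma Lf.$$
Applied to the columns of $Q$, this reads $Q=HM+Q_0$. Here $M$ consists of the rows of $Q$ indexed by $R$, and $Q_0=\Gamma LQ$ has norm at most $1/16$.

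Lemma 3.3 gives a subspace $V$ of dimension at most $50j$, which does not depend on $\gamma$, $r$, or $m$. Set $U=QV$ and apply Lemma 3.4 with $D=11C_0$. □

The theorem can also be stated for a given number of added vectors. As in Petrik's bound, the rate is then determined by the eigenvalues of $I-\gamma P$ that remain after $k$ of them are set aside.

**Corollary 4.2.** *Order the eigenvalues arbitrarily, fix $\gamma$ and $1\le k<n$, and let*
$$t=\Big\lceil\frac1k\sum_{j>k}\frac1{|1-\gamma\lambda_j|}\Big\rceil.$$
*There is a subspace $U$ with $\dim U\le2Ck$ such that, for all $r$ and $m$,*
$$\min_{\tilde v\in K_m+U}\|r-A\tilde v\|_\infty\le C\,2^{-m/t}\|r\|_\infty.$$

*Proof.* If $t(1-\gamma)\ge1$, use the truncated Neumann series. Its residual is $(\gamma P)^mr$, and $\gamma^m\le e^{-m/t}$.

Otherwise, compare real and imaginary parts in $t(1-\gamma\lambda)=t(1-\gamma)+\gamma t(1-\lambda)$. For $|\lambda|\le1$ this gives
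$$|1+t(1-\lambda)|\ge\max\{1,\ t|1-\gamma\lambda|\}.$$
Hence $N(t)\le2k$, and Theorem 4.1 applies. □

Petrik's bound improves when its ellipses are flat. In quadratic norms our construction has a corresponding acceleration. For $0\le b\le1$, let $\mathcal E_b$ be the filled ellipse centered at zero, with real semi-axis $1$ and imaginary semi-axis $b$.

**Theorem 4.3.** *Fix an inner product on $\mathbb R^n$ for which the numerical range $\{\langle Px,x\rangle:x\in\mathbb C^n,\ \|x\|=1\}$ lies in $\mathcal E_b$. For real $t\ge1$, let $\nu$ be the number of singular values of the $n\times n$ matrix $L$, in this inner product, that are smaller than $1/t$. There is a subspace $U$ with*
$$\dim U\le2\nu\le8N(t)$$
*such that, for all $\gamma$, $r$, and $m$,*
$$\min_{\tilde v\in K_m+U}\|r-A\tilde v\|\le200\cdot2^{-m/(50bt+8\sqrt t)}\|r\|.$$

If $P$ has a positive stationary distribution, the inner product weighted by it always allows $b=1$. For a reversible chain it allows $b=0$. In that case $\nu$ counts the eigenvalues above $1-1/t$, and we recover the Chebyshev exponent $m/\sqrt t$.

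*Proof.* Let $c=(1-b)/(1+b)$. Define polynomials $F_i$ by
$$F_i\Big(\frac{w+c/w}{1+c}\Big)=w^i+(c/w)^i.$$
Thus $F_0=2$, $F_1(z)=(1+c)z$, and $F_{i+1}=(1+c)zF_i-cF_{i-1}$. For $i\ge1$ these are the Faber polynomials of $\mathcal E_b$. By [Beckermann, 2005], the Faber polynomials of a compact convex set containing the numerical range satisfy $\|F_i(P)\|\le2$.

Let $\mathcal C$ be the cone of nonnegative combinations of the $F_i$. We have $F_i(1)=1+c^i\ge1$, and $|F_i|\le F_i(1)$ on $\mathcal E_b$. So every $p\in\mathcal C$ satisfies
$$\|p(P)\|\le2p(1),\qquad\max_{\mathcal E_b}|p|\le p(1).\tag{4.1}$$

The cone is closed under divided differences at any $y\ge1$. To see this, write $y=(w+c/w)/(1+c)$ with $w\ge1$, and let $\alpha_i=\sum_{a=0}^{i-1}w^{i-1-a}(c/w)^a\ge0$. Then
$$\frac{F_i(z)-F_i(y)}{z-y}=(1+c)\Big(\alpha_i+\sum_{a=1}^{i-1}\alpha_{i-a}F_a(z)\Big),$$
because both sides solve $\Delta_{i+1}=(1+c)y\Delta_i-c\Delta_{i-1}+(1+c)F_i(z)$ with $\Delta_0=0$ and $\Delta_1=1+c$.

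We next choose the degree. Differentiation gives
$$\Lambda_i:=F_i'(1)=i(1+c)(1+c+\dots+c^{i-1}).$$
In particular, $\Lambda_1\le2$ and $\Lambda_i<\Lambda_{i+1}\le4\Lambda_i$ for $i\ge1$. Let $d\ge1$ be the largest index with $\Lambda_d\le50t$, and put $\Lambda=\Lambda_{d+1}>50t$. The sum $\Sigma=1+\dots+c^{d-1}$ satisfies $\Sigma\,(1+d(1-c))=\Sigma+d-dc^d\ge d$. Hence $\Lambda_d\ge d^2/(1+bd)$, which yields
$$d\le50bt+8\sqrt t.$$

Now let
$$q(z)=\frac{F_{d+1}(z)-F_{d+1}(1)}{\Lambda(z-1)}.$$
Then $q\in\mathcal C$ has degree $d$, with $q(1)=1$ and $q(1/\gamma)>1$. By (4.1), $Q$ has norm at most 2 and spectral radius at most one. Also $\|LQ\|=\|F_{d+1}(1)I-F_{d+1}(P)\|/\Lambda\le4/\Lambda$.

For $i\ge1$, $F_i$ is a rescaled Chebyshev polynomial, or $z^i$ when $c=0$. Its zeros $x_a$ lie symmetrically in $(-1,1)$. Therefore
$$\frac{yF_i'(y)}{F_i(y)}=\sum_a\frac{y^2}{y^2-x_a^2}$$
is nonincreasing for $y\ge1$, and is at most $\Lambda_i$ there. Integrating gives $F_i(y)\le y^\Lambda F_i(1)$ for $i\le d$, so $\theta\ge\gamma^\Lambda$. By (3.5), $h\in\mathcal C$, and
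$$h(1)=\frac{1-\theta}{1-\gamma}\le\min\Big\{\Lambda,\frac1{1-\gamma}\Big\}.$$
With (4.1), this establishes all of (3.6).

Let $\Pi$ project onto the $\nu$ right singular vectors of $L$ with singular values below $1/t$. Then $\|(I-\Pi)x\|\le t\|Lx\|$ for all $x$, so $\sigma_{\nu+1}(Q)\le t\|LQ\|\le2/25$. Consequently,
$$\sigma_1(Q)\cdots\sigma_{2\nu+1}(Q)\le2^\nu(2/25)^{\nu+1}\le(2/5)^{2\nu+1}.$$
Lemma 3.2 gives $V$ with $\dim V\le2\nu$. Lemma 3.4 with $D=2$ proves the bound for $U=QV$.

It remains to compare $\nu$ with $N(t)$. Let $G=(I+tL)^{-1}$. Since $\langle Lx,x\rangle\ge0$ for real $x$, we have $\|Gy\|^2\le\langle Gy,y\rangle$ for real $y$. Summing over an orthonormal basis gives $\sum_i\sigma_i(G)^2\le N(t)$. On the range of $\Pi$ we have $\|(I+tL)x\|\le2\|x\|$, so $G$ has $\nu$ singular values of size at least $1/2$. Thus $\nu\le4N(t)$. □

## 5 Examples

We examine two deterministic chains. For both we use the fact that the residual of any $\tilde v\in K_m+U$ lies in $p(P)r+AU$, for a real polynomial $p$ with $\deg p\le m$ and $p(1/\gamma)=1$.

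### 5.1 A Corridor

Let each state $x<n$ move to $x+1$, and let state $n$ be absorbing. Chains of this kind give the lower bounds for first-order methods in [Goyal and Grand-Clément, 2023]. We show that no invariant subspace improves on the residual $\gamma^m$ of value iteration.

**Proposition 5.1.** *Let $r=(1,\dots,1,-1)$ and $k+m\le n-2$. If $U$ is invariant under $P$ and $\dim U\le k$, then $\|r-A\tilde v\|_\infty\ge\gamma^m$ for all $\tilde v\in K_m+U$.*

*Proof.* The matrix $P$ has the eigenvector $\mathbf 1$ and a single nilpotent Jordan block on $e_1,\dots,e_{n-1}$. Hence $AU=U$ lies in $Y=\operatorname{span}\{\mathbf 1,e_1,\dots,e_k\}$. The members of $Y$ are constant on the last $m+2$ states.

Write $p(z)=\sum_ip_iz^i$ and $s_j=p_0+\dots+p_j$, with $s_{-1}=0$. For $-1\le j\le m$, the value of $p(P)r$ at state $n-1-j$ is $2s_j-s_m$. Comparing this state with state $n-1-m$ shows that the norm $\varepsilon$ of the residual is at least $|s_m-s_j|$. Summation by parts gives
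$$1=p(1/\gamma)=s_m+\sum_{j=1}^m(s_m-s_{j-1})(\gamma^{-j}-\gamma^{1-j})\le\varepsilon\gamma^{-m}.\qquad\square$$

For $\gamma\ge1-1/(2n)$, an invariant augmentation therefore needs $k+m\ge n-1$ to reach residual $1/2$. On the other hand, $N(t)=1+(n-1)/(1+t)$. Balancing $t$ in Theorem 4.1 reaches any residual $\varepsilon\le1/2$ with
$$O\big(\sqrt{n\log(1/\varepsilon)}\big)$$
basis vectors in total, for every discount. No sharper analysis of the eigenvector basis, including one based on the numerical range, can give this bound.

The separation persists for diagonalizable matrices. Let each state $x<n$ stay in place with probability $\delta(n-x)/n$. The eigenvalues are then distinct, and the top $k$ eigenvectors lie in $Y$. At $\delta=0$, the proof shows that $p(P)r\in Y$ forces $p=0$ when $\deg p\le m$. The space $Y+AK_m$ thus has full dimension and varies continuously near $\delta=0$. The lower bound therefore holds up to a loss that vanishes as $\delta\to0$.

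### 5.2 A Cycle

Now let each state $x$ move to $x+1$ modulo $n$. The following bound holds for every subspace $U$, even one chosen with knowledge of $\gamma$ and $m$.

**Proposition 5.2.** *Let $\ell\ge1$ and $m\ge0$ be integers, and let $d=\lceil m/\ell\rceil$. Let $k\ge(2d+10)(m+1)$ be a multiple of $2d+1$, let $n=4k\ell$, and let $\gamma\ge1-1/\ell$. For every $U$ with $\dim U\le k$ there is a reward with $\|r\|_\infty\le1$ such that*
$$\|r-A\tilde v\|_\infty\ge\frac{\|r-A\tilde v\|_2}{\sqrt n}\ge2^{-9}\,4^{-d}\,\gamma^m\qquad\text{for all }\tilde v\in K_m+U.$$

*Proof.* Divide the cycle into $4k$ consecutive blocks of length $\ell$, and let the columns of $\Phi$ be their indicators. We will take $r=\Phi\xi$ with $\xi\in[-1,1]^{4k}$.

Let $g(z)=1+\dots+z^{\ell-1}$. For a real polynomial $p$ of degree at most $m$ and $|\zeta|=1$, define
$$\Psi_p(\zeta)=\frac1\ell\sum_{\omega^\ell=\zeta}|p(\omega)g(\omega)|^2,\qquad\|p\|_*=\max_{|\zeta|=1}\Psi_p(\zeta)^{1/2}.$$
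Here $\Psi_p$ is a trigonometric polynomial of degree at most $d$, and $\|\cdot\|_*$ is a norm. The Gram matrix of $p(P)\Phi$ is circulant. By the discrete Fourier transform, its eigenvalues are the values of $\Psi_p$ at the $4k$-th roots of unity. In particular, $\|p(P)\Phi\|_2\le\|p\|_*$.

We first show that
$$\sigma_{2k}(p(P)\Phi)\ge4^{-d}\|p\|_*.\tag{5.1}$$
Otherwise, $\Psi_p<16^{-d}\|p\|_*^2$ at more than half of these roots. Some coset of the $(4d+2)$-th roots of unity then contains $2d+1$ such points $z_0,\dots,z_{2d}$. The distances from $z_i$ to all other points of the coset have product $4d+2$, and each is at most 2. Hence
$$\prod_{j\ne i}|z_i-z_j|\ge\frac{4d+2}{2^{2d+1}}.$$
Each Lagrange basis polynomial for these nodes is therefore bounded by $16^d/(2d+1)$ on the unit circle. Interpolating $\zeta^d\Psi_p(\zeta)$ gives $\max\Psi_p<\|p\|_*^2$, a contradiction.

Let $\Pi$ project orthogonally onto $(AU)^\perp$. Since $I-\Pi$ has rank at most $k$, (5.1) gives $\sigma_k(\Pi p(P)\Phi)\ge4^{-d}\|p\|_*$.

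Draw $\xi$ uniformly from the cube. Its density is at most $(\pi e/2)^{2k}$ times the standard Gaussian density. A standard Gaussian vector in $\mathbb R^k$ has length at most $a\sqrt k$ with probability at most $(a\sqrt e)^k$. Projecting onto the top $k$ right singular vectors of $\Pi p(P)\Phi$, we find that for $\|p\|_*=1$,
$$\Pr\Big(\|\Pi p(P)\Phi\xi\|_2\le\frac{4^{-d}\sqrt k}{64}\Big)\le\Big(\frac{(\pi e/2)^2\sqrt e}{64}\Big)^k<2^{-k}.$$
The unit sphere of $\|\cdot\|_*$ has a net of mesh $4^{-d}/256$ with at most $(1+2^{2d+9})^{m+1}\le2^k$ points. So some $\xi$ avoids this event at every point of the net. Since $\|\xi\|_2\le2\sqrt k$, the reward $r=\Phi\xi$ satisfies
$$\|\Pi p(P)r\|_2\ge\frac{4^{-d}\sqrt k}{128}\|p\|_*\qquad\text{for all }p\text{ of degree at most }m.$$

Finally, suppose that $p(1/\gamma)=1$. The maximum principle, applied to $z^{m+\ell-1}p(1/z)g(1/z)$ at $z=\gamma$, gives
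$$\|p\|_*\ge\frac{\max_{|\omega|=1}|p(\omega)g(\omega)|}{\sqrt\ell}\ge\frac{\gamma^mg(\gamma)}{\sqrt\ell}\ge\frac{\gamma^m\sqrt\ell}2.$$
The residual has Euclidean norm at least $\|\Pi p(P)r\|_2$. Dividing by $\sqrt n=2\sqrt{k\ell}$ completes the proof. □

On the cycle, $N(t)=n(1-\beta)/(1-\beta^n)\le1+n/t$, where $\beta=t/(1+t)$. Given $a\ge1$ and $t\ge8a$, take $\ell=\lfloor t/(8a)\rfloor$ and an admissible $k\ge2a$. Then $aN(t)\le k$. For $\gamma$ close to one, every subspace of dimension at most $aN(t)$ leaves, for some reward with $\|r\|_\infty\le1$, a residual of at least
$$2^{-12}\,2^{-32am/t}.$$
The exponent in Theorem 4.1, and in Theorem 4.3 with $b=1$, is thus optimal up to a constant factor.

## 6 Discussion

The eigenvalues of a transition matrix suffice to bound the error of an augmented Krylov basis, provided that the added subspace is not required to be invariant. Compared with [Petrik, 2007], Theorem 4.1 drops diagonalizability and the factors $\kappa(X)$ and $\phi$. It also controls the max norm with no factor that depends on $n$ or $\gamma$.

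The optimality in Section 5.2 is a worst-case statement over chains. For a particular matrix with well-conditioned eigenvectors, Petrik's bound may be the smaller one. Adding the top eigenvectors to our $U$ makes both bounds hold for the same basis. We have not proved a matching lower bound for Theorem 4.3 when $b<1$.

Our results concern the quality of the basis for a fixed policy. The constants are large and have not been optimized, and building $U$ as in the proofs may cost more than evaluating the policy once. That cost is shared by all rewards and discounts. Constructing a comparable subspace quickly, or from sampled transitions, remains open.
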